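# Convex Losses Are a Maximal Class for Square-root Swap Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the $\widetilde O(\sqrt T)$ swap regret bound of Hu, Schneider and Wu (2026) for Lipschitz convex losses on the unit interval extends to no larger class of Lipschitz losses. If the adversary may also use one fixed non-convex function, known to the learner, then every algorithm incurs $\Omega(T^{5/9})$ swap regret. If that function is twice continuously differentiable, the minimax rate is $T^{2/3}$ up to a $(\log\log T)^{4/3}$ factor, so plain discretization is already near-optimal. We also determine how the transition happens: for $\beta$-weakly convex losses the rate is $\widetilde\Theta(\sqrt T+\beta^{1/3}T^{2/3})$, and an efficient algorithm attains it. The main construction is a ladder of $O(\log\log T)$ quantile losses that prevents the learner from erasing its rounding errors. As a corollary, subtracting any small fixed multiple of the squared loss from the absolute loss raises the exponent of the calibration error from $1/2$ to $2/3$.

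## 1 Introduction

Swap regret measures how much an online learner could have gained by replacing each of its actions, wherever it was played, with another action. It underlies calibrated forecasting and convergence to correlated equilibria. For predictions $p_t\in[0,1]$ and losses $\ell_t:[0,1]\to\mathbb R$, it is

$$\mathsf{SR}(p_{1:T};\ell_{1:T}):=\sup_{\sigma:[0,1]\to[0,1]}\sum_{t=1}^T\big(\ell_t(p_t)-\ell_t(\sigma(p_t))\big).$$

Fishelson et al. (2025) studied how the rate depends on the shape of the losses. For a pseudo-regret version of this quantity and Lipschitz losses on $[0,1]$, they obtained $\widetilde O(T^{2/3})$ in general, $\widetilde O(T^{3/5})$ for smooth losses, and $\widetilde O(\sqrt T)$ for concave losses. They left the convex case open. Hu, Schneider and Wu (2026) settled it with an $O(\sqrt T\log T)$ bound, using a technique called multi-scale binning.

The exponent $1/2$ is optimal, so the main room for improving that theorem lies in its hypothesis. There are reasons to expect that convexity could be relaxed. External regret on an interval is $O(\sqrt T)$ for all Lipschitz losses. Concave losses have the same swap regret exponent as convex ones. Moreover, to our knowledge, no lower bound above $\sqrt T$ has appeared even for arbitrary Lipschitz losses on an interval. How much non-convexity can the square-root rate tolerate?

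### 1.1 Our Contributions

We show that it tolerates no fixed amount.

**Problem 1.1** (Swap regret minimization for a class $\mathcal C$). In each round $t=1,\ldots,T$:

1. the predictor commits to a distribution $\rho_t$ on $[0,1]$;
2. the adversary reveals a loss $\ell_t\in\mathcal C$;
3. the prediction $p_t\sim\rho_t$ is sampled.

Let $\mathcal R_T(\mathcal C)$ be the minimax value of $\mathbb E[\mathsf{SR}]$ against an adaptive adversary. Our lower bounds hold for the smaller quantity

$$\mathcal V_T(\mathcal C):=\inf_{\text{strategy}}\ \sup_{\ell_{1:T}\in\mathcal C^T}\ \sup_{\sigma}\ \mathbb E\sum_{t=1}^T\big(\ell_t(p_t)-\ell_t(\sigma(p_t))\big)\le\mathcal R_T(\mathcal C),$$

where $\sigma$ ranges over Borel maps. They therefore apply to oblivious adversaries and to pseudo-regret.

Let $\Lambda_\beta$ be the class of $1$-Lipschitz losses $\ell$ that are *$\beta$-weakly convex*, meaning that $\ell(p)+\beta p^2/2$ is convex. The convex class is $\Lambda:=\Lambda_0$.

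**Theorem 1.2.** *For every $T\ge16$ and $\beta\in[0,1]$,*

$$\mathcal V_T(\Lambda_\beta)=\Omega\left(\sqrt T+\frac{\beta^{1/3}T^{2/3}}{(\log\log T)^{4/3}}\right),\qquad \mathcal R_T(\Lambda_\beta)=O\left(\sqrt T\log T+\beta^{1/3}T^{2/3}\right).$$

*The constants are absolute, and the upper bound is achieved in $\mathsf{poly}(T)$ time.*

Thus $\widetilde O(\sqrt T)$ swap regret is possible exactly when $\beta=\widetilde O(T^{-1/2})$. This is the range in which one can simply ignore the non-convexity, at a cost of $O(\beta T)$. For constant $\beta$, sums of a convex loss and a smooth loss are polynomially harder than either kind alone.

The next theorem shows that every extension of $\Lambda$ by a Lipschitz function loses the square-root rate.

**Theorem 1.3.** *Let $h:[0,1]\to\mathbb R$ be $1$-Lipschitz and not convex.*

1. *We have $\mathcal V_T(\Lambda\cup\{h\})=\Omega_h(T^{5/9})$.*
2. *If $h$ is twice continuously differentiable, then $\mathcal V_T(\Lambda\cup\{h\})=\Omega_h\big(T^{2/3}/(\log\log T)^{4/3}\big)$ and $\mathcal R_T(\Lambda\cup\{h\})=O_h(T^{2/3})$.*

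Our construction also applies when convexity fails at only a few known points. Let $\mathcal P_k$ be the class of $1$-Lipschitz losses that are convex on each interval $[i/k,(i+1)/k]$.

**Theorem 1.4.** *For every $k\ge2$, we have $\mathcal V_T(\mathcal P_k)=\Omega(k^{-4}T^{\alpha_k})$, where $\alpha_k=1-1/(3-2^{1-k})$.*

The exponents $3/5,\ 7/11,\ 15/23,\ldots$ approach $2/3$ exponentially fast. We do not claim that they, or the exponent $5/9$, are tight.

#### 1.1.1 Implications to Calibration for Elicitable Properties

The calibration error $\mathsf{CAL}_S$ of a scoring function $S$ is the swap regret for the losses $S(\cdot,y_t)$. Hu, Schneider and Wu show that its minimax rate is $\widetilde\Theta(\sqrt T)$ for the absolute loss, which elicits the median. For outcomes $y\in[0,1]$ and $\beta\in[0,1]$, consider

$$S_\beta(p,y):=|p-y|-\tfrac\beta2(p-y)^2.$$

This is the minimax concave penalty of Zhang (2010) applied to the residual. It is $1$-Lipschitz and increasing in $|p-y|$, and it elicits a variant of the median that discounts distant outcomes.

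**Corollary 1.5.** *The minimax value of $\mathbb E[\mathsf{CAL}_{S_\beta}]$ satisfies both bounds of Theorem 1.2. In particular, it is $\widetilde\Theta(T^{2/3})$ for every fixed $\beta\in(0,1]$.*

So convexity of the scoring function cannot be replaced by unimodality either.

### 1.2 Technical Overview

This subsection is informal.

**Twin Wells.** A non-convex loss can have two sharp minima of equal depth that are far apart. We move them slowly in parallel and add a random linear term. A bin that is used near one of the minima for $n$ rounds then has regret about $\sqrt n$ to the other. If the predictor must track the minima to accuracy $\gamma$, it uses $1/\gamma$ bins and pays $\sqrt{T/\gamma}$. If inaccurate predictions cost $\gamma$ per round, then $\gamma=T^{-1/3}$ gives a $T^{2/3}$ lower bound.

**Challenge with Erasure.** Inaccurate predictions need not cause swap regret. The predictor can use a point while the minimum approaches it, and use it again after the minimum has passed. The point is then a median of the minima it has seen, and the two errors cancel. Threatening to stop the game between the two uses charges only about $\gamma^2$ per round, which gives $T^{3/5}$.

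**A Ladder of Quantile Losses.** We add further wells containing quantile losses. Higher levels of this ladder have a larger constant cost and a smaller penalty for overestimating. The minima move from left to right and occasionally skip a random gap.

Suppose a bin lies in a gap. We swap it a short distance to the left with high probability, and a long distance to the right and one level up with small probability. The probabilities are chosen so that the gain is exactly zero in all rounds after the gap. In all rounds before the gap the gain is positive, because the higher level charges less for overestimating. This regret cannot be erased. A predictor that stays close enough to the minimum to avoid it has regret to the next level down instead. The predictor is thus driven to the twin wells at the bottom.

**Rough Functions.** An arbitrary Lipschitz $h$ need not allow wells of a prescribed shape. For Theorem 1.3(1) we use two wells, and we protect the regret in a different way: later convex losses record which well won each earlier phase.

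### 1.3 Related Work

Appendix A discusses earlier lower bounds and the ideas we borrow from them.

## 2 Preliminaries

The *gain* of a swap function $\sigma$ in round $t$ is $\ell_t(p_t)-\ell_t(\sigma(p_t))$. A strategy is *$V$-good* for $\mathcal C$ if the expected total gain is at most $V$ for every fixed $\ell_{1:T}\in\mathcal C^T$ and every $\sigma$.

By averaging, the same bound holds when the pair $(\ell_{1:T},\sigma)$ is random and independent of the predictor's coins. In particular, $\sigma$ may be randomized and may depend on all of the adversary's coins. If $0\in\mathcal C$, padding with zero losses gives the same bound on every fixed prefix of rounds.

The first lemma lets the adversary use mixtures of losses.

**Lemma 2.1.** *Let $\lambda>0$ and let $\pi,\iota:[0,1]\to[0,1]$ be Borel maps. Suppose that for each $f\in\mathcal C'$ there are a constant $C_f$ and a distribution on $\mathcal C$ whose mean $\bar\ell$ satisfies*

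$$\bar\ell\ge\lambda f\circ\pi+C_f,\qquad \bar\ell\circ\iota=\lambda f+C_f.$$

*Then $\mathcal V_T(\mathcal C)\ge\lambda\mathcal V_T(\mathcal C')$.*

*Proof.* Run a $V$-good strategy for $\mathcal C$ and output $\pi(p_t)$. On receiving $f_t$, give the strategy a fresh sample $\ell_t$ from the corresponding distribution. For fixed $f_{1:T}$, this sample is independent of $p_t$. Hence

$$\lambda\,\mathbb E\big[f_t(\pi(p_t))-f_t(\sigma(\pi(p_t)))\big]\le\mathbb E\big[\ell_t(p_t)-\ell_t((\iota\circ\sigma\circ\pi)(p_t))\big].$$

Summing over $t$ shows that the new strategy is $(V/\lambda)$-good for $\mathcal C'$. ∎

The second lemma extracts regret from noise, even when the predictor reacts to that noise. Throughout, $\xi_1,\ldots,\xi_T$ are independent uniform signs.

**Lemma 2.2.** *Let $n\ge1$, $\theta\in(0,1]$ and $\omega=\sqrt{\theta/(5n)}$. For a set $W$ of rounds, define $Z_W:=\sin\big(\omega\sum_{t\in W}\xi_t\big)$.*

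*For each $t$, let $\mathcal F_t$ be a $\sigma$-field that determines $\xi_{1:t-1}$ and is independent of $\xi_{t:T}$. Suppose $\mathcal F_t$ also determines a weight $d_t\in[0,1]$ and a possibly empty set $W_t$ of at most $n$ consecutive rounds. If $\mathbb E\sum_td_t\,\mathbb I[t\in W_t]\ge\theta T$, then*

$$\mathbb E\sum_{t=1}^Td_t\xi_tZ_{W_t}\ge\frac{\theta^{3/2}T}{9\sqrt n}.$$

*Proof.* Condition on $\mathcal F_t$. If $t\notin W_t$, then $\xi_tZ_{W_t}$ has mean zero. Otherwise, let $Y=\sum_{s\in W_t\setminus\{t\}}\xi_s$. Averaging $\xi_tZ_{W_t}$ over $\xi_t$ gives

$$\sin\omega\cos(\omega Y)\ge\sin\omega\,(1-\omega^2Y^2/2).$$

We have $\mathbb E[Y^2\mid\mathcal F_t]\le M_t^2+n$, where $M_t=\max_{0\le i<\min\{n,t\}}|\xi_{t-1}+\cdots+\xi_{t-i}|$. Doob's maximal inequality gives $\mathbb E M_t^2\le4n$. The expectation in the lemma is therefore at least

$$\sin\omega\,\big(\theta T-\tfrac52\omega^2nT\big)\ge\omega\theta T/4.\qquad∎$$

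Corollary 1.5 uses the V-shaped decomposition of Li et al. (2022) and Kleinberg et al. (2023), in the form given by Hu, Schneider and Wu (2026, Lemma 2.1).

**Lemma 2.3.** *Every $\psi\in\Lambda$ equals $p\mapsto\mathbb E_{y\sim\varphi}|p-y|$ plus a constant, for some distribution $\varphi$ on $[0,1]$.*

## 3 Lower Bound via a Ladder of Wells

This section proves the following lemma, which implies all our lower bounds except Theorem 1.3(1).

**Lemma 3.1.** *Let $k\ge2$, $\beta\in(0,1]$ and $\gamma\in[1/T,1]$. For both $\mathcal C=\Lambda_\beta$ and $\mathcal C=\mathcal P_k$,*

$$\mathcal V_T(\mathcal C)=\Omega\left(\min\left\{\frac{\beta\gamma T}{k^4},\ \sqrt{\frac T{\gamma^{1-2^{1-k}}}}\right\}\right).$$

### 3.1 The Ladder

Set $m=k-1$ and $\delta=1/m$. Define scales $a_j:=\gamma^{1-2^{j-m}}$ for $j=0,\ldots,m$. They satisfy

$$\gamma\le a_0\le\cdots\le a_m=1,\qquad a_j^2/a_{j+1}=\gamma.\tag{1}$$

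For each *level* $j\in\{0,\ldots,m-1\}$, let

$$b_j:=12a_{j+1},\qquad\lambda_j:=1-j\delta,\qquad c_j:=3\delta(a_1+\cdots+a_j),$$

with $c_0=0$. For $v\in[0,1]$ and $x\in\mathbb R$, define

$$f_v(j,x):=(v-x)_++\lambda_j(x-v)_++c_j.\tag{2}$$

This is convex and $1$-Lipschitz in $x$, and it lies in $[0,4]$ for $x\in[0,1]$. Clipping $x$ to $[0,1]$ does not increase it.

Divide $[0,1]$ into $k$ equal pieces, numbered $0,\ldots,m$, and assign each breakpoint to the piece on its left. The *well* of a piece is its middle half, of length $w=1/(2k)$. Piece $i$ has level $i\bmod m$. Thus the first and last pieces both have level $0$, and their wells are the twins.

For $p\in[0,1]$, let $j(p)$ be the level of its piece. Take the point of that piece's well nearest to $p$, and let the *coordinate* $x(p)\in[0,1]$ be its relative position in the well.

**Lemma 3.2.** *Let $\mu=\beta w^2/16$. For each $v\in[0,1]$ there is a $\frac12$-Lipschitz $F_v\in\mathcal C$ such that $F_v(p)\ge\mu f_v(j(p),x(p))$ for all $p$, with equality in the wells.*

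*Proof.* Define $F_v$ in the wells by equality. It is convex in each well, with slopes at most $\mu/w=\beta w/16$ in absolute value.

Consecutive wells are separated by an interval $[e,e+w]$. There, let $F_v(e+y)$ be the linear interpolation of the endpoint values plus $A(y)$, where

$$A(y)=\tfrac\beta2\,y(w-y)\ \text{ for }\Lambda_\beta,\qquad A(y)=\tfrac{\beta w}2\min\{y,w-y\}\ \text{ for }\mathcal P_k.$$

On the two outermost segments, let $F_v$ increase away from the wells at rate $\beta w/2$.

The interpolation has slope at most $4\mu/w=\beta w/4$ in absolute value, while $A'(0)=-A'(w)=\beta w/2$. So the derivative of $F_v$ jumps upward at every endpoint of a well, and all slopes are at most $3\beta w/4\le\frac12$ in absolute value. This gives $F_v\in\mathcal C$.

Finally, $A(y)\ge\frac{\beta w}4\min\{y,w-y\}$. Hence $F_v(p)$ is at least the value of $F_v$ at the nearest point of the well in the same piece. ∎

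### 3.2 Adversary with Multi-scale Gaps

Before the game, the adversary takes the following steps.

1. For each level $j$, draw an independent Poisson point process $\Pi_j$ on $[0,1]$ of rate $\delta/(2b_j)$. Each $s\in\Pi_j$ creates a *gap* $[s,s+2b_j]$.
2. Set $v_t=t/T$. Call round $t$ *live* if $v_t$ lies in no gap.
3. Draw the signs $\xi_t$ independently of the gaps, and set
$$\ell_t(p):=\mathbb I[t\text{ is live}]\,F_{v_t}(p)+\xi_tp/2.$$

All these losses belong to $\mathcal C$. Each round is live with probability at least $e^{-m\delta}=1/e$.

Let $\mathcal F_t$ be generated by the predictor's coins, the signs $\xi_{1:t-1}$, and the Poisson points in $[0,v_t]$. It determines $p_t$ and whether $t$ is live. Call round $t$ *accurate* if $j(p_t)=0$ and $|x(p_t)-v_t|\le2a_0$.

### 3.3 Regret That Cannot Be Erased

Fix a level $j$ and a coordinate $x$, and write

$$a=a_j,\qquad b=b_j,\qquad\Delta=\frac{\delta b}4,\qquad\varepsilon=\frac a{b-\Delta},\qquad q=\frac{\delta a}{16b}.$$

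Let $\mathcal G(j,x)$ be the event that $\Pi_j$ has a point in $[x-b,x-a]$. We give $(j,x)$ the following weighted moves.

| Move | Condition | Target | Weight |
|---|---|---|---|
| 1 | $\mathcal G(j,x)$ | $(j,x-a)$ | $1$ |
| 2 | $\mathcal G(j,x)$ and $j\le m-2$ | $(j+1,x+b)$ | $\varepsilon$ |
| 3 | $j\ge1$ | $(j-1,x)$ | $q$ |
| 4 | $j=0$ | $(0,x+a)$ | $q\delta$ |

The available weights sum to at most $3$. Let $\Gamma_v(j,x)$ be the weighted sum of $f_v(j,x)-f_v(\text{target})$ over the available moves. By (1), the quantity

$$g:=q\delta a=\delta^2\gamma/192$$

is the same at every level.

**Lemma 3.3.** *In a live round $t$, the conditional expectation $\mathbb E[\Gamma_{v_t}(j(p_t),x(p_t))\mid\mathcal F_t]$ is at least $-g$. If the round is not accurate, it is at least $g$.*

*Proof.* Write $j=j(p_t)$, $x=x(p_t)$, $v=v_t$ and $u=x-v$.

We start with moves 1 and 2. On $\mathcal G(j,x)$, a gap covers $[x-a,x+b]$. Since $t$ is live, either $u<-b$ or $u>a$.

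Suppose first that $j\le m-2$, so that $c_{j+1}-c_j=\Delta$. If $u<-b$, the two moves contribute

$$-a+\varepsilon(b-\Delta)=0.$$

If $u>a$, we substitute $a=\varepsilon(b-\Delta)$ to see that they contribute

$$\begin{aligned}\lambda_ja+\varepsilon\big(\lambda_ju-\lambda_{j+1}(u+b)-\Delta\big)&=\varepsilon\big(\delta(u+b)-(1+\lambda_j)\Delta\big)\\&\ge\varepsilon\delta(u+b/2)\\&\ge\frac{\delta a}{2b}\max\{u,b\}.\end{aligned}\tag{3}$$

If $j=m-1$, then $b=12$ and $u<-b$ is impossible. Move 1 contributes $\lambda_ja=\delta a$, which also satisfies the last bound in (3). In all cases, moves 1 and 2 contribute a non-negative amount.

Now suppose $u\ge2a$. The interval $(\max\{v,x-b\},\,x-a]$ lies in $(v,1]$, so its Poisson points are independent of $\mathcal F_t$. Its length is $\min\{u,b\}-a\ge\min\{u,b\}/2$. Using $1-e^{-y}\ge y/2$ on $[0,1]$, we get

$$\Pr[\mathcal G(j,x)\mid\mathcal F_t]\ge\frac{\delta\min\{u,b\}}{8b}.$$

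Combining this with (3), moves 1 and 2 contribute in conditional expectation at least

$$q\delta u\cdot\mathbb I[u\ge2a].\tag{4}$$

If $j\ge1$, move 3 contributes $q\delta(3a-u_+)$. Adding (4) gives $3g$ when $u\ge2a$, and at least $g$ otherwise.

If $j=0$, move 4 contributes at least $-g$, and exactly $g$ when $u\le-a$. Adding (4) gives at least $-g$ in all cases, and at least $g$ when $|u|>2a$. ∎

*Proof of Lemma 3.1.* Fix a $V$-good strategy, and let $N$ be the expected number of accurate rounds.

Suppose first that $N<T/10$. Define a random swap function as follows. For a prediction $p$, choose each available move of $(j(p),x(p))$ with probability one third of its weight. Send $p$ to a point of a well with the target's level and clipped coordinate. With the remaining probability, leave $p$ fixed.

This swap function does not depend on the signs, so the terms $\xi_tp/2$ contribute zero expected gain. Lemmas 3.2 and 3.3 give

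$$V\ge\frac{\mu g}3\left(\frac Te-2N\right)=\Omega\left(\frac{\beta\gamma T}{k^4}\right).$$

Suppose next that $N\ge T/10$. For each coordinate $x$, let $W(x)=\{t:|v_t-x|\le2a_0\}$. Since $a_0T\ge1$, this set consists of at most $n=5a_0T$ consecutive rounds. Define $Z_W$ as in Lemma 2.2 with $\theta=1/10$.

Send each prediction of level $0$ and coordinate $x$ to the point of coordinate $x$ in one of the twin wells. Choose the left twin with probability $(1+Z_{W(x)})/2$. Leave all other predictions fixed.

By Lemma 3.2, the terms $F_{v_t}$ contribute non-negative gain. Let $W_t=W(x(p_t))$ if $j(p_t)=0$, and $W_t=\emptyset$ otherwise. Then $t\in W_t$ exactly in the accurate rounds. The twins are translates of each other by $m/k\ge1/2$, so Lemma 2.2 with $d_t=1$ gives

$$V\ge\frac m{4k}\,\mathbb E\sum_t\xi_tZ_{W_t}=\Omega\big(\sqrt{T/a_0}\big).\qquad∎$$

### 3.4 Consequences

*Proof of the lower bound in Theorem 1.2.* The losses $\xi_tp$, with every prediction swapped to the better endpoint, give $\Omega(\sqrt T)$. For $\beta>0$, choose

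$$k=1+\lceil\log_2\log_2T\rceil,\qquad\gamma=\big(k^8/(\beta^2T)\big)^{1/3}.$$

Then $\beta\gamma T/k^4=\sqrt{T/\gamma}=\beta^{1/3}T^{2/3}k^{-4/3}$. If $\gamma>1$, this is less than $\sqrt T$ and we are done. Otherwise $\gamma\in[1/T,1]$ and $\gamma^{-2^{1-k}}\le T^{1/\log_2T}=2$, so Lemma 3.1 gives the claim. ∎

*Proof of Theorem 1.4.* Apply Lemma 3.1 with $\beta=1$ and $\gamma=T^{-1/(3-2^{1-k})}$. ∎

*Proof of Theorem 1.3(2).* A constant rescaling puts $\Lambda\cup\{h\}$ inside $\Lambda_1$, so the upper bound follows from Theorem 1.2.

For the lower bound, choose an interval $J=[e,e+L]$ on which $h''\le-\beta_0<0$. Let $\iota(x)=e+Lx$, let $\pi(p)$ be $(p-e)/L$ clipped to $[0,1]$, and let $\lambda=\min\{\beta_0L^2,L\}$.

For $f\in\Lambda_1$, the function $\psi=\lambda f\circ\pi-h$ is convex and $2$-Lipschitz on $J$. Extend it to $[0,1]$ so that it increases away from $J$ at rate $2$. Then $\psi/2\in\Lambda$, and

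$$\tfrac13h+\tfrac23(\psi/2)\ge\tfrac\lambda3f\circ\pi,$$

with equality on $J$. Lemma 2.1 gives $\mathcal V_T(\Lambda\cup\{h\})\ge\frac\lambda3\mathcal V_T(\Lambda_1)$. ∎

*Proof of Corollary 1.5.* The upper bound holds because $S_\beta(\cdot,y)\in\Lambda_\beta$. For the lower bound, let $f\in\Lambda_\beta$ and $\ell=f/4$. Define

$$\bar y=\frac12-\frac{\ell(1)-\ell(0)}{2-\beta}\in\left[\frac14,\frac34\right],\qquad\psi(p)=\ell(p)+\frac\beta2(p-\bar y)^2.$$

Then $\psi\in\Lambda$. Its distribution $\varphi$ from Lemma 2.3 satisfies $1-2\,\mathbb E_\varphi y=\psi(1)-\psi(0)=1-2\bar y$, so it has mean $\bar y$. It follows that $\mathbb E_{y\sim\varphi}S_\beta(\cdot,y)$ equals $f/4$ plus a constant. Now apply Lemma 2.1 with identity maps. ∎

## 4 Adding an Arbitrary Non-convex Loss

We now prove Theorem 1.3(1). Implicit constants in this section may depend on $h$.

### 4.1 Nested Chords

We first find many concentric chords that lie below the graph of $h$ and meet it at a definite angle.

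**Lemma 4.1.** *There are $\kappa\in(0,1]$, points $o,c\in(0,1)$, and a compact set $E\subseteq[\kappa,1/2]$ of measure at least $\kappa$ with the following properties. For $z\in E$, the interval $J_z=[o-z,o+z]$ lies in $[0,1]$ and contains $c$. Let $G_z$ be $h$ minus the affine function that agrees with $h$ at the endpoints of $J_z$. Then for all $z,z'\in E$ and $p\in J_{z'}$,*

$$G_z(p)-G_z(e)\ge\kappa|p-e|,\tag{5}$$

*where $e$ is the left endpoint of $J_{z'}$ if $p\le c$, and the right endpoint otherwise.*

*Proof.* Since $h$ is not convex, subtracting one of its chords gives a $2$-Lipschitz function $G$ that vanishes at points $a<b$ and has maximum $H=G(c)>0$ on $[a,b]$. For $s\in[0,H]$, define

$$u_s=\max\{p\in[a,c]:G(p)\le s\},\qquad v_s=\min\{p\in[c,b]:G(p)\le s\}.$$

Then $G(u_s)=G(v_s)=s$. Both functions of $s$ are bounded and monotone, hence differentiable almost everywhere. So for some integer $C\ge1$, the closed set

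$$S_C=\{s\in[0,H/2]:|u_{s'}-u_s|+|v_{s'}-v_s|\le C|s'-s|\text{ for all }s'\in[0,H]\}$$

has positive measure.

Let $s\in S_C$ and $p\in[u_s,c]$. Then $G(p)\ge s$ and $p\le u_{G(p)}$, which gives

$$G(p)-G(u_s)\ge(p-u_s)/C.\tag{6}$$

The symmetric inequality holds on $[c,v_s]$.

Choose a compact $S\subseteq S_C$ of positive measure and diameter at most $H/(4C)$. The sets $A=\{u_s:s\in S\}$ and $A'=\{v_s:s\in S\}$ are compact. They have positive measure, because the Lipschitz function $G$ maps each onto $S$. By Fubini's theorem, there is an $o$ for which

$$E=\{z:o-z\in A,\ o+z\in A'\}$$

has positive measure.

Every point of $A\cup A'$ is at distance at least $H/4$ from $c$. Hence $z\ge H/4$ for $z\in E$, and the affine function $G_z-G$ has slope at most $1/(2C)$ in absolute value. So (6) implies (5) with $\kappa=\min\{1/(2C),H/4,|E|\}$. ∎

### 4.2 Adversary That Records Winners

By padding with zero losses, we may assume that $T=K^9$ for an integer $K$. There are $K$ phases of $n=K^8$ rounds each. Set

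$$\Delta=\frac\kappa{2K},\qquad\varepsilon=\frac\Delta4,\qquad r=\frac{\Delta^2}8,\qquad\theta=\frac\kappa{18},$$

and define $Z_W$ as in Lemma 2.2.

Greedily choose $2K^2$ points of $E$ in decreasing order, spaced at least $\kappa/(2K^2)$ apart. Split them into $2K$ consecutive groups of $K$ points, and keep every other group. The kept groups $E_1,\ldots,E_K$ are at distance at least $\Delta$ from each other. Distinct chosen points are more than $2r$ apart.

In phase $i$, the adversary takes the following steps.

1. Draw $z_i$ uniformly from $E_i$, and write $J_i=J_{z_i}$ and $G_i=G_{z_i}$. The intervals $J_1\supset J_2\supset\cdots$ are nested.
2. Define $\phi_i$ to be zero on $J_i$. At an endpoint $e$ of an earlier interval $J_l$, put $y=z_l-z_i$ and set
$$\phi_i(e)=y+y^2-\varepsilon G_i(e)+4r\cdot\mathbb I[e\text{ lost phase }l].$$
Interpolate linearly between consecutive endpoints. Outside $J_1$, let $\phi_i$ increase outward at rate $3$.
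3. Let $F_i=\varepsilon G_i+\phi_i$, and play $\ell_t(p)=F_i(p)+\xi_tp$ throughout the phase.
4. Let $W(i)$ be the set of rounds of the phase. Using a fresh coin, declare the left endpoint of $J_i$ the *winner* with probability $(1+Z_{W(i)})/2$, and the right endpoint otherwise. The other endpoint is the *loser*.

**Lemma 4.2.** *Each $\ell_t/6$ is a mixture of functions in $\Lambda\cup\{h\}$. Each $F_i$ is non-negative and $4$-Lipschitz, vanishes at the endpoints of $J_i$, and increases away from $J_i$ at rate at least $1/2$. For $l<i$, its value at the loser of phase $l$ exceeds its value at the winner by $4r$.*

*Proof.* Consider consecutive endpoints on one side of $J_i$, at distances $y<y'$ from it. We have $y'-y\ge\Delta$, and $G_i$ is $2$-Lipschitz. So the outward slope of $\phi_i$ between them differs from $1+y+y'$ by at most $2\varepsilon+4r/\Delta=\Delta$.

The quantity $1+y+y'$ grows by at least $2\Delta$ from one segment to the next. Hence the outward slopes are non-decreasing and lie in $[1,3]$, and $\phi_i$ is convex.

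It follows that $\ell_t-\varepsilon h$ is convex and $5$-Lipschitz. Therefore $\ell_t/6$ is a mixture of $h$, $(\ell_t-\varepsilon h)/5$ and $0$. Non-negativity of $F_i$ on $J_i$ follows from (5). The remaining claims follow from the slope bounds, the inequality $\varepsilon\le1/8$, and the definition of $\phi_i$. ∎

*Proof of Theorem 1.3(1).* By Lemmas 2.1 and 4.2, it suffices to consider a strategy that is $V$-good for the class consisting of the above losses and $0$. We show that $V=\Omega(K^5)$.

Call a round of phase $i$ *accurate* if $p_t$ is within $r$ of an endpoint of $J_i$. Otherwise call it *inner* or *outer*, according to whether $p_t\in J_i$. Denote the expected numbers of such rounds by $N_{\rm acc}$, $N_{\rm in}$ and $N_{\rm out}$. Let $D_t=(z_i-|p_t-o|)_+$ be the depth of $p_t$ inside $J_i$.

The first two swap functions below do not depend on the signs, so the noise contributes nothing to their expected gain.

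**Inner rounds.** Fix $i$ and stop after phase $i$. Send each $p\in J_i$ to the endpoint $e$ specified in (5), and fix all other points. Since the intervals are nested, the functions $F_1,\ldots,F_i$ all contribute non-negative gain. In phase $i$, the contribution is at least $\varepsilon\kappa D_t$. Summing the resulting $K$ inequalities gives

$$\mathbb E\sum_tD_t\le\frac{KV}{\varepsilon\kappa},\qquad\text{so}\qquad N_{\rm in}\le\frac{KV}{\varepsilon\kappa r}.\tag{7}$$

**Outer rounds.** Move every $p$ toward $o$ by $\min\{r,|p-o|\}$. The function $F_i$ contributes at least $r/2$ in an outer round and at least $-4r$ in any other round. Hence $N_{\rm out}\le8T/9+V/r$. Together with (7), this gives

$$N_{\rm acc}\ge\frac T9-\frac{2KV}{\varepsilon\kappa r}.$$

If $N_{\rm acc}<T/18$, then $V\ge\varepsilon\kappa rT/(36K)=\Omega(K^5)$ and we are done. Assume from now on that $N_{\rm acc}\ge T/18$.

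**Accurate rounds.** The $r$-neighborhoods of the $2K$ endpoints are disjoint. Let $\sigma$ send the $r$-neighborhood of each loser to the winner of the same phase, and fix all other points. Suppose that round $t$ is in phase $i$ and that $p_t$ is within $r$ of the loser of phase $l$. We bound the gain contributed by $F_i$.

- If $l<i$, it is at least $4r-4r=0$ by Lemma 4.2.
- If $l=i$, it equals $F_i(p_t)\ge0$.
- If $l>i$, it is at least $-2\varepsilon(z_i-z_l)\ge-4\varepsilon D_t$, because $D_t\ge z_i-z_l-r\ge(z_i-z_l)/2$.

The future choices $z_{i+1},\ldots,z_K$ are independent of $(p_t,z_i)$, and at most one point of $E_{i+1}\cup\cdots\cup E_K$ is within $r$ of $|p_t-o|$. So, given $(p_t,z_i)$, the third case has probability at most $1/K$. By (7), the functions $F_i$ contribute total expected gain at least $-4V/\kappa$.

It remains to compute the gain from the noise. In a round that is not accurate, the pair $(p_t,\sigma(p_t))$ does not depend on $\xi_t$, so the expected contribution is zero. Set $d_t=0$ in such rounds.

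In an accurate round of phase $i$, let $d_t\in[\kappa,1]$ be the distance from $p_t$ to the farther endpoint of $J_i$. Average over the coin that selects the winner. Then $p_t-\sigma(p_t)$ has mean $-d_t(1-Z_{W(i)})/2$ near the left endpoint, and $d_t(1+Z_{W(i)})/2$ near the right endpoint. The noise thus contributes $\frac12\mathbb E\sum_td_t\xi_tZ_{W_t}$, where $W_t$ is the phase containing $t$.

Since $\mathbb E\sum_td_t\ge\theta T$, Lemma 2.2 applies, with $\mathcal F_t$ generated by all the independent coins other than $\xi_{t:T}$. We obtain

$$V\ge\frac{\theta^{3/2}T}{18\sqrt n}-\frac{4V}\kappa.$$

Since $T/\sqrt n=K^5$, we conclude that $V=\Omega(K^5)=\Omega(T^{5/9})$. ∎

## 5 Efficient Algorithm

We prove the upper bound in Theorem 1.2. The algorithm uses the multi-scale binning idea of Hu, Schneider and Wu, with one external-regret learner per bin as in Blum and Mansour (2007). We choose the scale according to how steeply the loss grows away from its minimum.

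Let $\gamma_0=\ln T/\sqrt T+(\beta/T)^{1/3}$. Our target is $O(\gamma_0T)$, which is trivial if $\gamma_0>1$. Otherwise, round $\gamma_0$ up to a power of two $\gamma\le1$, and round $\max\{\beta,\gamma\}$ up to a power of two $\bar\beta\le1$. Define

$$R=\{0,\bar\beta,2\bar\beta,4\bar\beta,\ldots,1\},\qquad r_\eta=\frac\gamma{\max\{\eta,\bar\beta\}},\qquad B_\eta=r_\eta\mathbb Z\cap[0,1].$$

The set of bins is $\Theta=\{(\eta,b):\eta\in R,\ b\in B_\eta\}$. Every grid $B_\eta$ is contained in $B:=B_1$.

Let $P$ be the polytope of $1$-Lipschitz functions $\ell:B\to\mathbb R$ such that $\ell(0)=0$ and $\ell(p)+\bar\beta p^2/2$ is convex on $B$. Up to an additive constant, every loss in $\Lambda_\beta$ restricts to a member of $P$.

**Lemma 5.1.** *For every $\ell\in P$ there is a bin $(\eta,b)\in\Theta$ such that*

$$\ell(b)-\ell(s)+\eta|b-s|\le6\gamma\quad\text{for all }s\in B.$$

*Proof.* Let $v$ minimize $\ell$. Let $\eta\in R$ be the largest value such that

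$$\ell(s)\ge\ell(v)+\eta|s-v|-2\gamma\quad\text{for all }s\in B.\tag{8}$$

The value $0$ always qualifies. If $\eta=1$, take $b=v$.

Otherwise, put $\bar\eta=\max\{\eta,\bar\beta\}$. The next value in $R$ is at most $2\bar\eta$ and violates (8). So some $s_0$ satisfies

$$0\le\ell(s_0)-\ell(v)<2\bar\eta|s_0-v|-2\gamma.$$

In particular, $|s_0-v|>r_\eta$, so there is a $b\in B_\eta$ between $v$ and $s_0$ with $|b-v|\le r_\eta$. Weak convexity gives

$$\ell(b)-\ell(v)\le(2\bar\eta+\bar\beta/2)|b-v|\le3\gamma.$$

Combining this with (8) and $\eta|b-v|\le\gamma$ proves the lemma. ∎

**Learners for the Bins.** Each bin $(\eta,b)$ maintains a distribution $q^t_{\eta,b}$ on $B$. It is updated only in the set $T_{\eta,b}$ of rounds in which the bin is played. We ensure that

$$\max_{s\in B}\sum_{t\in T_{\eta,b}}\big(\ell_t(b)-\ell_t(s)\big)\le C_\eta+\sum_{t\in T_{\eta,b}}\mathbb E_{s\sim q^t_{\eta,b}}\big[\ell_t(b)-\ell_t(s)+\eta|b-s|+\gamma\big],\tag{9}$$

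where $C_0=1/\gamma$ and $C_\eta=(\ln|B|)/\eta$ for $\eta>0$.

For $\eta>0$, use exponential weights with rate $\eta$. Then (9) follows from Lemma B.1 and the bound $(\ell_t(b)-\ell_t(s))^2\le|b-s|$.

For $\eta=0$, represent a distribution $q$ on $B$ by $Q(x)=\Pr_{s\sim q}[s>x]$. These step functions form a finite-dimensional polytope of diameter at most $1$ in $L^2[0,1]$. After interpolating $\ell_t$ linearly on $B$, we have

$$\mathbb E_{s\sim q}\ell_t(s)=\ell_t(0)+\langle\ell_t',Q\rangle,\qquad\|\ell_t'\|_2\le1.$$

Online gradient descent with step size $\gamma$ gives (9), by Lemma B.2.

**Prediction Algorithm.** In round $t$:

1. Find a distribution $\nu_t$ on $\Theta$ such that, for all $\ell\in P$,
$$\mathbb E_{(\eta,b)\sim\nu_t}\,\mathbb E_{s\sim q^t_{\eta,b}}\big[\ell(b)-\ell(s)+\eta|b-s|\big]\le6\gamma.\tag{10}$$
2. Sample $(\eta,b)\sim\nu_t$ and predict $p_t=b$.
3. Update the learner of that bin using $\ell_t$.

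*Proof of the upper bound in Theorem 1.2.* The left side of (10) is affine in each of $\nu_t$ and $\ell$. So $\nu_t$ exists by Lemma 5.1 and the minimax theorem. Dualizing the maximum over $P$ gives a linear program of size $\mathsf{poly}(T)$ for $\nu_t$. The updates of the bins also take polynomial time.

Restricting the swap targets to $B$ costs at most $\gamma T$. Allowing a separate target for each bin can only increase the regret. Since $\ell_t$ is chosen before the bin is sampled, summing (9) and applying (10) gives

$$\mathbb E[\mathsf{SR}]\le8\gamma T+\sum_{\eta\in R}|B_\eta|\,C_\eta.$$

We have $|B_\eta|\le2\max\{\eta,\bar\beta\}/\gamma$ and $|R|=O(\log T)$. The right side is therefore

$$O\left(\gamma T+\frac{\bar\beta}{\gamma^2}+\frac{\log^2T}\gamma\right)=O(\gamma_0T).\qquad∎$$

## A Related Work

### A.1 Swap Regret Lower Bounds

Blum and Mansour (2007) and Ito (2020) proved lower bounds for $N$ unstructured actions. The constructions closest to ours are the oblivious adversaries of Dagan et al. (2024) and Peng and Rubinstein (2024). We borrow their outline: a hierarchy of actions with graded losses, randomly skipped blocks, and noisy pairs of actions at the bottom.

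Their adversaries can set the losses of old actions freely, which is how they prevent erasure. Embedding $N$ arbitrary losses into Lipschitz functions on $[0,1]$ shrinks them by a factor of order $N$, so a black-box use of a $\sqrt{NT}$ bound gives nothing above $\sqrt T$. Weak convexity further forces a sharp well to extend over many old actions. The quantile ladder and Lemma 3.3 address this constraint.

Poisson gaps are the random cutouts of Mandelbrot (1972), and scales like (1) are familiar from batched bandits (Perchet et al., 2016). In a different direction, Anagnostides et al. (2026) prove an $\Omega(d\sqrt T)$ lower bound for linear swap functions in dimension $d$.

### A.2 Online Calibration

Erasure of past errors is also the central obstacle to lower bounds for $\ell_1$ calibration. Qiao and Valiant (2021) addressed it with early stopping and a sign-preservation game, and our bound on inner rounds uses their early-stopping idea. For $\ell_1$ calibration, erasure gives the forecaster a polynomial advantage. Dagan et al. (2025) showed that the exponent is below $2/3$, and Noarov (2026) placed it between $0.58$ and $0.61$. Theorem 1.2 shows that no such advantage exists for swap regret with weakly convex losses.

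## B External Regret Bounds

Both bounds below hold for every sequence and every number $n$ of rounds.

**Lemma B.1** (Exponential weights; see Cesa-Bianchi and Lugosi, 2006). *Let $B$ be finite, $z_t:B\to[-1,1]$ and $\eta\in(0,1]$. If $q_t(s)\propto\exp\big(\eta\sum_{\tau<t}z_\tau(s)\big)$, then*

$$\max_{s\in B}\sum_{t=1}^nz_t(s)\le\frac{\ln|B|}\eta+\sum_{t=1}^n\mathbb E_{s\sim q_t}\big[z_t(s)+\eta z_t(s)^2\big].$$

This form follows by applying $e^y\le1+y+y^2$, valid for $|y|\le1$, to the ratios of successive normalizing constants.

**Lemma B.2** (Online gradient descent; Zinkevich, 2003). *Consider a closed convex set of diameter at most $1$ in a Euclidean space, and linear losses whose gradients have norm at most $1$. Projected gradient descent with step size $\gamma$ has external regret at most $1/(2\gamma)+\gamma n/2$.*
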